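# FAST AND STABLE AT ONCE: ADAPTIVE PROBES FOR DEGENERATE COLUMN GENERATION

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

A degenerate master problem can have many optimal dual solutions. A poor choice among them makes column generation stall and makes the dual values oscillate. We give one selection rule that controls both effects. The Adaptive Probe Model (APM) averages the dual solutions of randomly perturbed master problems, and each generated column adds one direction to the perturbation.

Consider a set covering problem with $m$ rows and dual values bounded by $\theta$, and suppose that the selected columns have reduced cost at most $-\varepsilon$. With probability at least $1-\beta$, a stall under the APM lasts $O(mL\log(2mL))$ iterations, where $L=\log(3m\theta/(\beta\varepsilon))$. The expected distance travelled by the duals in its first $n$ iterations is $O(\min\{\sqrt{m\log(n+2)},m\})$ times the radius of the initial dual optimal polytope. When pricing may return any improving column, both bounds are optimal up to logarithmic factors. A variant that also uses non-optimal duals reaches an optimality gap of $(m+1)\varepsilon$ within the same number of iterations in total. Iteration $t$ solves $(t+2)^3$ linear programs.

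In contrast, minimizing a fixed strictly convex function, taking the vertex centroid, or averaging over a fixed isotropic Gaussian perturbation can each stall for $2^{\Omega(\sqrt m)}$ iterations, even with exact pricing and $O(m)$-bit costs.

**Keywords** Degeneracy · column generation · probe variables · Steiner point · cutting planes

## 1 Introduction

Perturbation has been a remedy for degeneracy since the early years of linear programming [Charnes, 1952]. It settled the question of cycling. Decomposition raised a further question, because there the dual solution decides which column is generated next. If the restricted master problem has a whole polytope of optimal duals, a new column may remove only a sliver of it. The objective then stays fixed for many iterations, while the dual values jump from one part of the polytope to another.

Liang and Guo [2026] ask what a good dual solution is in this situation. Their Low-Granularity Model (LGM) adds tiny *probe variables* to the master problem and, in the limit, selects the optimal dual of least norm. As the ideal choice they propose the *dual optimal center*, the average of the vertices of the dual optimal polytope. They estimate it by averaging the duals of several probed problems. They report large savings on crew scheduling and cutting stock instances, but give no bound on the number of column generation iterations.

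We judge a selection rule by the two symptoms that it should cure. A rule is *fast* if every stall is short, and *stable* if the total distance travelled by the duals is small. Each goal has a known solution that fails the other. The center of gravity is fast, but its total movement has no bound in terms of dimension and diameter alone. The Steiner point is stable, but we show that it can stall for exponentially long.

Our main result, Theorem 1, is a rule that is nearly optimal in both respects. It keeps the idea of averaging probed dual solutions and changes the probes. They are random, and each generated column receives a probe of its own. The rule needs only an LP solver and one rank-one matrix update per iteration. It needs no interior point, and the polytope may lose dimension at any time. To our knowledge, this is the first rule that is near-optimal in both measures, and the first iteration bound polynomial in the dimension and $\log(1/\varepsilon)$ for averaging randomly perturbed basic duals.

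We also show why the probes have to change. The LGM, its weighted variant with fixed weights, and the exact dual optimal center can all stall for exponentially many iterations on set covering problems (Theorem 4).

Section 2 reviews earlier work. Section 3 defines the model and Section 4 states its guarantees. Section 5 gives the lower bounds, Section 6 discusses implementation, and Section 7 concludes. All proofs are in Section 8.

## 2 Literature review

On the primal side, recent work bounds the number of degenerate simplex pivots [Kukharenko and Sanità, 2023] or changes the pricing objective to obtain compatible columns [Marshall et al., 2026]. We leave pivoting and pricing arbitrary and change only the dual solution that is priced.

On the dual side, least-norm solutions of linear programs were studied by Mangasarian [1984], and penalty-based stabilization by du Merle et al. [1999]. The closest method to ours is that of Rousseau et al. [2007], who average extreme optimal duals obtained from random objectives. The averaging idea is theirs. The unweighted vertex centroid is #P-hard to compute [Elbassioni and Tiwary, 2008].

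Speed is the subject of cutting-plane theory. About $m\log(1/\varepsilon)$ cuts are necessary [Nemirovski and Yudin, 1983]. This order is attained by the center of gravity [Grünbaum, 1960, Bertsimas and Vempala, 2004] and by volumetric methods [Vaidya, 1996, Jiang et al., 2020, Obozov and Gasnikov, 2026]. We do not improve their cut count or their arithmetic cost.

Stability is the subject of nested convex body chasing. A movement of order $\sqrt m$ times the radius can be forced [Friedman and Linial, 1993], and following the center of gravity has no bounded ratio [Bansal et al., 2018]. Argue et al. [2019] obtain the ratio $O(m\log m)$. Bubeck et al. [2020] obtain $O(\min\{\sqrt{m\log n},m\})$ over $n$ steps with the Steiner point, and $O(\sqrt{m\log m})$ with a second algorithm. These results bound the movement, not the number of cuts.

Our proof borrows two ideas. From Bubeck et al. [2020] it takes the estimate that a drop in mean width pays for the movement of the Steiner point. From space dilation [Shor, 1970] and rescaling algorithms [Dadush et al., 2020] it takes rank-one updates and a determinant potential. The new step, Proposition 1, is that the same drop in mean width also pays for a dilation along the cut.

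## 3 Adaptive probe model for set covering problem

Let $P$ be a finite set of columns. Column $p$ has a nonzero incidence vector $a_p\in\{0,1\}^m$ and a cost $c_p\ge0$. Different columns may cover the same rows. An uncovered row costs $\theta>0$. For $P'\subseteq P$, the restricted master problem is

$$\text{(RMP)}\qquad \min\Big\{\sum_{p\in P'}c_px_p+\theta\langle\mathbf 1,u\rangle:\ \sum_{p\in P'}a_px_p+u\ge\mathbf 1,\ x,u\ge0\Big\}.$$

Its dual maximizes $\langle\mathbf 1,\pi\rangle$ over $\pi\in[0,\theta]^m$ subject to $\langle a_p,\pi\rangle\le c_p$ for $p\in P'$. The maximizers form the *dual optimal polytope* $D^*$.

An iteration selects $\pi\in D^*$ and adds one or more columns with negative reduced cost $c_p-\langle a_p,\pi\rangle$. *Exact pricing* adds one column of minimum reduced cost. The iteration is *degenerate* if the RMP value does not change. In that case the new $D^*$ is the old one intersected with the new dual constraints. A *stall* is a maximal sequence of consecutive degenerate iterations.

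To probe the master in a direction $g\in\mathbb R^m$, we replace its right-hand side by $\mathbf 1+g/M$. The dual polytope has finitely many vertices, so for all sufficiently large $M$ the optimal duals of the probed problem are the maximizers of $\langle g,\pi\rangle$ over $D^*$.

For a nonempty polytope $D$, let $h_D(g)=\max_{\pi\in D}\langle g,\pi\rangle$. For almost every $g$ the maximizer is a unique vertex $\pi_D(g)=\nabla h_D(g)$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

**Definition 1** (Probe Center and Probe Width). *Let $\Sigma$ be positive definite and $g\sim\mathcal N(0,\Sigma)$. The probe center and probe width of $D$ are*

$$s(D,\Sigma)=\mathbb E\,\pi_D(g),\qquad W(D,\Sigma)=\mathbb E\,h_D(g).$$

The probe center is a weighted vertex centroid. Each vertex is weighted by the probability that a probe selects it, so the center does not depend on the basis, on redundant constraints, or on the solver. For $\Sigma=I$ we recover the Steiner point and the Gaussian mean width. The width is invariant under translation. It satisfies $W(D,I)\le\sqrt m\,R$ if $D$ lies in a ball of radius $R$, and $W(D,I)\le m\theta/2$ if $D\subseteq[0,\theta]^m$.

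**Algorithm 1: Adaptive probing.** For $t=1,2,\dots$, let $D_t$ be the current polytope, and put

$$N_t=(t+2)^3,\qquad \delta_t=\frac1{4\ln N_t},\qquad \Sigma_t=I+\sum_{i<t}\sigma_i^2a_ia_i^\top .$$

- **Step 1.** Draw $N_t$ independent probes $g=\xi_0+\sum_{i<t}\sigma_i\xi_ia_i$. Here $\xi_0\in\mathbb R^m$ and the scalars $\xi_i$ are independent standard Gaussians, so $g\sim\mathcal N(0,\Sigma_t)$.
- **Step 2.** Let $\pi_t$ be the average of the vertices $\pi_{D_t}(g)$.
- **Step 3.** Price at $\pi_t$. Let $a_t$ be one of the columns added, which we call the *selected column*.
- **Step 4.** Give it the probe size $\sigma_t=\sqrt{\delta_t}\,/\,\|a_t\|_{\Sigma_t^{-1}}$.

The APM runs Algorithm 1 with $D_t=D^*$. Whenever the RMP value decreases, it keeps all columns, discards their probes, and restarts at $t=1$.

## 4 Theoretical advantages of the APM

### 4.1 A cut pays for its own probe

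A cut reduces the probe width, while a new probe increases it. The next proposition shows that the first effect dominates up to small errors. What remains of the reduction bounds the movement of the center.

**Proposition 1.** *Let $D'\subseteq D$ be nonempty polytopes in $\mathbb R^m$. Let $\bar\pi\in\mathbb R^m$ and $a\ne0$ satisfy $\langle a,\pi\rangle\le\langle a,\bar\pi\rangle$ for all $\pi\in D'$. For $N\ge8$ and positive definite $\Sigma$, put*

$$\eta=N^{-1/2},\qquad \kappa=\min\{\sqrt{2\ln N},\,2\sqrt m\},\qquad \Sigma'=\Sigma+\frac{1}{4\ln N}\,\frac{aa^\top}{a^\top\Sigma^{-1}a}.$$

*Write $W=W(D,\Sigma)$, $G=W-W(D',\Sigma)\ge0$ and $e=\|\bar\pi-s(D,\Sigma)\|_\Sigma$. Then*

$$W(D',\Sigma')\le W-\tfrac23G+\eta W+\tfrac16e, \tag{1}$$

$$\|s(D',\Sigma')-s(D,\Sigma)\|_\Sigma\le\tfrac32\kappa G+7\eta W+\tfrac12e. \tag{2}$$

To see the idea, suppose that a cut through the center removes little width. The center then hardly moves, so it lies close to a supporting hyperplane of $D'$. Since the center is an average of vertices, the vertices that probes select are also close to this hyperplane on average. A probe normal to the hyperplane barely distinguishes between them, and so adds little width.

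### 4.2 Speed and stability

The main theorem does not use the set covering structure, and it allows any separation routine.

**Definition 2** (Run). *A run starts from a nonempty polytope $D_1\subset\mathbb R^m$. After Algorithm 1 produces $\pi_t$, an opponent who sees the whole history either stops or makes a cut. A cut consists of a vector $a_t\neq0$ and a nonempty polytope*

$$D_{t+1}\subseteq\{\pi\in D_t:\langle a_t,\pi\rangle\le\langle a_t,\pi_t\rangle\}.$$

*The cut is $\varepsilon$-wide if $\langle a_t,\pi-\pi'\rangle\ge\varepsilon\|a_t\|$ for some $\pi,\pi'\in D_t$. We denote the number of cuts by $T\le\infty$.*

**Theorem 1.** *There is an absolute constant $C$ such that the following holds against every opponent, with $W_1=W(D_1,I)$.*

1. *(Speed.) Let $\varepsilon>0$, $0<\beta<1$ and $L=\ln(3m+W_1/(\beta\varepsilon))$. With probability at least $1-\beta$, the run begins with at most $CmL\ln(2mL)$ consecutive $\varepsilon$-wide cuts.*
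2. *(Stability.) For every $n\ge1$,*
$$\mathbb E\sum_{t=1}^{\min\{n,T\}}\|\pi_{t+1}-\pi_t\|\le C\min\{\sqrt{\ln(n+2)},\sqrt m\}\;W_1 .$$

The algorithm does not know $\varepsilon$, $\beta$ or $n$. Letting $n\to\infty$ shows that the expected length of the whole path is at most $C\sqrt m\,W_1$, whatever precision is required.

### 4.3 The length of a stall

Let $\Delta$ be the largest absolute subdeterminant of the matrix formed by all columns $a_p$ and the identity. Hadamard's inequality gives $1\le\Delta\le m^{m/2}$.

**Theorem 2.** *Let $0<\varepsilon\le\theta$, $0<\beta<1$ and $L=\ln(3m\theta/(\beta\varepsilon))$. Consider a stall that begins at a start or restart of the APM. Assume that either*

- *every selected column has reduced cost at most $-\varepsilon$, or*
- *$\theta$ and all costs are integers, and $\varepsilon=\Delta^{-2}$.*

*With probability at least $1-\beta$, the stall has $O(mL\ln(2mL))$ iterations. Its dual solutions satisfy the stability bound of Theorem 1, with $W_1\le m\theta/2$.*

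For integer data and fixed $\beta$, a stall therefore has length $O(m^2+m\log\theta)$ up to logarithmic factors. This holds however small the negative reduced costs are.

### 4.4 The whole column generation process

Theorem 2 does not limit the number of nondegenerate iterations. To bound all iterations, we probe a larger polytope and never restart.

**Algorithm 2: Level version.** Start with $\underline z=0$, and let $z_R$ denote the current RMP value. While $z_R>\underline z+\varepsilon$, perform one iteration of Algorithm 1 on

$$D_t=\{\pi\text{ dual feasible for the RMP}:\ \langle\mathbf 1,\pi\rangle\ge\underline z\},$$

with Step 3 modified as follows. If some column has reduced cost below $-\varepsilon$ at $\pi_t$, add one and call it $a_t$. Otherwise set $\underline z=\langle\mathbf 1,\pi_t\rangle$ and $a_t=-\mathbf 1$.

**Theorem 3.** *Let $0<\varepsilon\le\theta$, $0<\beta<1$ and $L=\ln(3m\theta/(\beta\varepsilon))$. With probability at least $1-\beta$, Algorithm 2 stops after $O(mL\ln(2mL))$ iterations. When it stops, $z_R$ exceeds the optimum of the full LP by at most $(m+1)\varepsilon$. For integer data and $(m+1)\varepsilon<\Delta^{-2}$, the two values are equal. The expected distance travelled by $\pi_t$ in the first $n$ iterations is $O(m\theta\min\{\sqrt{\ln(n+2)},\sqrt m\})$.*

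## 5 Limits of other selection rules

### 5.1 Lower bounds for every rule

The usual bisection adversary can be realized in set covering.

**Proposition 2.** *Let $m$ be even and $\theta=4^r$ for an integer $r\ge1$. There is a set covering instance with the following property. Against any rule for selecting optimal duals, some pricing routine returns columns of reduced cost at most $-1$ and causes $mr/2$ consecutive degenerate iterations. The first $m/2$ of these iterations force a total dual movement of at least $m\theta/8$.*

For $\theta\ge m$, $\varepsilon=1$ and fixed $\beta$, Theorem 2 is therefore optimal up to a factor $O(\log(mL))$ in speed. Over a stall of that length, it is optimal up to a factor $O(\sqrt{\log(mL)})$ in stability.

### 5.2 Static probes and the dual optimal center

**Theorem 4.** *Consider any one of the following rules for selecting $\pi\in D^*$:*

1. *the minimizer of a strictly convex function $\Psi:[0,\theta]^m\to\mathbb R$, which may depend on $m$ and $\theta$ but not on the columns;*
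2. *the average of the vertices of $D^*$;*
3. *the Steiner point $s(D^*,I)$.*

*For every $k\ge2$, there are a set covering instance and an initial RMP, with $m=\Theta(k^2)$ rows and integer data of $O(k^2)$ bits each, on which column generation with exact pricing makes $2^k-1$ consecutive degenerate iterations. In each of them the column of minimum reduced cost is unique, and its reduced cost is at most $-3/4$. If $\Psi$ is only convex, the conclusion holds for some choice among its minimizers.*

Rule 1 includes the limiting LGM and its weighted variant with fixed positive weights. With finitely many probe costs $c_{jl}$ and infinitesimal probe widths, the LGM minimizes the convex function $\sum_{j,l}\max\{\pi_j-c_{jl},0\}$, so the last sentence applies. Rule 2 is the dual optimal center of Liang and Guo [2026]. Closeness to that center therefore does not guarantee progress. Rule 3 is Algorithm 1 with exact averaging and without Step 4.

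## 6 Implementation and computational issues

Each probe is an ordinary LP. In the APM, shifting the right-hand side by a multiple of $a_i$ is equivalent to shifting the lower bound of the corresponding variable. The limit $M\to\infty$ can be taken exactly by maximizing $\langle g,\pi\rangle$ with the dual objective fixed at its optimal value. In Algorithm 2, a probe is the RMP with right-hand side $g$ and one extra column $-\mathbf 1$ of cost $-\underline z$. The probes of an iteration are independent and can be solved in parallel.

Step 4 needs only $H_t=\Sigma_t^{-1}$. It is updated in $O(m^2)$ operations by

$$H_{t+1}=H_t-\frac{\delta_t}{1+\delta_t}\,\frac{H_ta_ta_t^\top H_t}{a_t^\top H_ta_t}.$$

Our bounds count pricing rounds and LP solves, assuming exact arithmetic and exact Gaussian samples. A run of $n$ iterations solves $O(n^4)$ linear programs. This is polynomial but large, since we chose $N_t$ to make the errors summable. We report no experiments and make no claim about practical running times.

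## 7 Conclusion

Averaging probed dual solutions can control both stalling and oscillation, to within logarithmic factors of what any rule can achieve under arbitrary pricing. The method achieves this by giving each selected column its own probe. Fixed convex criteria, the unweighted vertex centroid and fixed isotropic probes all admit exponential stalls. We do not know whether the logarithmic losses can be removed, or whether about $m$ probes per iteration suffice.

## 8 Proofs of Statements

We use three standard facts. Let $g$ be a standard Gaussian vector and let $F$ be Lipschitz.

- Gaussian integration by parts states that $\mathbb E\nabla F(g)=\mathbb E[gF(g)]$.
- The Gaussian Poincaré inequality states that $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
- Ville's inequality states that a nonnegative supermartingale $X_t$ satisfies $\Pr(\sup_tX_t>x)\le\mathbb EX_1/x$ for $x>0$.

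We write $\phi$ for the standard normal density and $\|F\|_2=(\mathbb EF(g)^2)^{1/2}$.

### 8.1 Two Gaussian estimates

**Lemma 1.** *For $\pi,\pi'\in D$, we have $\|\pi-\pi'\|_\Sigma\le3W(D,\Sigma)$.*

*Proof.* With $g\sim\mathcal N(0,\Sigma)$,

$$W(D,\Sigma)\ge\mathbb E\max\{\langle g,\pi\rangle,\langle g,\pi'\rangle\}=\mathbb E\langle g,\pi-\pi'\rangle_+=\phi(0)\|\pi-\pi'\|_\Sigma,$$

and $\phi(0)>1/3$. □The next lemma is a form of the Steiner point estimate of Bubeck et al. [2020].

**Lemma 2.** *Let $F:\mathbb R^m\to\mathbb R$ be Lipschitz and positively homogeneous of degree one. Let $g$ be standard Gaussian, and let $\eta,\kappa$ be as in Proposition 1. Then*

$$\|\mathbb E\nabla F(g)\|\le\kappa\,\mathbb E|F(g)|+\eta\|F\|_2 .$$

*Proof.* Fix a unit vector $v$. Put $Z=\langle v,g\rangle$ and $\tau=\sqrt{2\ln N}$. Integration by parts gives $\langle v,\mathbb E\nabla F\rangle=\mathbb E[ZF]$. We have $|Z|\le\tau+(|Z|-\tau)_+$ and

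$$\mathbb E(|Z|-\tau)_+^2=2\int_0^\infty x^2\phi(x+\tau)\,dx\le \exp(-\tau^2/2)=\eta^2 .$$

Cauchy–Schwarz now gives $\mathbb E[ZF]\le\tau\mathbb E|F|+\eta\|F\|_2$.

The length of $g$ is independent of its direction, and $\mathbb E\|g\|\ge m^{-1/2}\sum_j\mathbb E|g_j|\ge\sqrt m/2$. By homogeneity,

$$\mathbb E[ZF]\le\mathbb E\big[\|g\|\,|F(g)|\big]=\frac{\mathbb E\|g\|^2}{\mathbb E\|g\|}\,\mathbb E|F|\le2\sqrt m\,\mathbb E|F| .$$

Take the better of the two bounds and maximize over $v$. □

### 8.2 Proofs for Section 4

**Proof of Proposition 1.** The substitution $\pi\mapsto\Sigma^{1/2}\pi$, $a\mapsto\Sigma^{-1/2}a$, $g\mapsto\Sigma^{-1/2}g$ reduces the claim to $\Sigma=I$. Put

$$\nu=\frac a{\|a\|},\qquad \tau=\sqrt{2\ln N}\ge2,\qquad \lambda=\sqrt{1+\frac1{2\tau^2}},\qquad B=I+(\lambda-1)\nu\nu^\top .$$

Then $\Sigma'=B^2$, $\kappa\le\tau$ and $\lambda-1\le1/(4\tau^2)\le1/16$. Let $g$ be standard Gaussian and $Z=\langle\nu,g\rangle$. Abbreviate $s=s(D,I)$, $s''=s(D',I)$ and $s'=s(D',B^2)$.

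Both claims are invariant under translation. We place the origin at a maximizer of $\langle\nu,\cdot\rangle$ over $D'$. Together with Lemma 1, this gives

$$0\in D',\qquad \langle\nu,\bar\pi\rangle\ge0,\qquad \|\pi\|\le3W\ \text{ on }D,\qquad -3W\le\langle\nu,\pi\rangle\le0\ \text{ on }D'.$$

*Part 1: the cut.* Let $F_1=h_D-h_{D'}$. Then $0\le F_1\le h_D$, $\mathbb EF_1=G$ and $\mathbb E\nabla F_1=s-s''$. The Poincaré inequality gives $\|h_D\|_2^2\le W^2+9W^2$, so $\|F_1\|_2\le4W$. By Lemma 2,

$$\|s-s''\|\le\kappa G+4\eta W. \tag{A.1}$$

Define $q=\mathbb E|\langle\nu,\pi_{D'}(g)\rangle|$. Since $\langle\nu,\cdot\rangle$ is nonpositive on $D'$,

$$q=-\langle\nu,s''\rangle\le\langle\nu,\bar\pi-s''\rangle\le e+\kappa G+4\eta W. \tag{A.2}$$

*Part 2: the new probe.* Let $F_2(g)=h_{D'}(Bg)-h_{D'}(g)$. Write $g=y+Z\nu$, where $y\perp\nu$ is independent of $Z$, and set $\psi_y(z)=h_{D'}(y+z\nu)$. Then $|\psi_y'|\le3W$ almost everywhere, $\mathbb E|\psi_y'(Z)|=q$, and

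$$F_2(g)=\psi_y(\lambda Z)-\psi_y(Z)=\int_1^\lambda Z\,\psi_y'(rZ)\,dr .$$

In particular, $\|F_2\|_2\le3W(\lambda-1)\le3W/16$.

Fix $r\in[1,\lambda]$. On $|z|\le r\tau$, the ratio of the densities of $rZ$ and $Z$ is

$$\frac{\phi(z/r)}{r\phi(z)}\le\exp\Big(\frac{\tau^2(r^2-1)}2\Big)\le\exp(1/4)<\frac43 .$$

Hence the event $|Z|\le\tau$ contributes at most $\frac43\tau q$ to $\mathbb E|Z\psi_y'(rZ)|$. Its complement contributes at most $3W\cdot2\phi(\tau)\le3\eta W$. Integrating over $r$ gives

$$\mathbb E|F_2|\le\frac q{3\tau}+\frac{3\eta W}{4\tau^2}. \tag{A.3}$$

By (A.2), $\kappa\le\tau$ and $\tau\ge2$, the right side is at most $G/3+e/6+\eta W$. Since $W(D',\Sigma')=W-G+\mathbb EF_2$, this proves (1).

*Part 3: the movement.* The chain rule gives $\mathbb E\nabla F_2=Bs'-s''$. By Lemma 2 and (A.3),

$$\|Bs'-s''\|\le\frac q3+\frac38\eta W+\frac3{16}\eta W\le\frac q3+\eta W .$$

Now write

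$$s'-s''=B^{-1}(Bs'-s'')+(B^{-1}-I)s''.$$

The matrix $B^{-1}$ has operator norm at most one, and the last term has norm $(1-1/\lambda)q\le q/16$. Thus $\|s'-s''\|\le q/2+\eta W$. Adding (A.1) and using (A.2) proves (2). □

**Proof of Theorem 1.** Let $\eta_t,\kappa_t,W_t,G_t,e_t$ be the quantities of Proposition 1 at iteration $t$, with $N=N_t$ and $\bar\pi=\pi_t$. Write $s_t=s(D_t,\Sigma_t)$. If the run stops, put $G_t=0$ for $t>T$, and $W_t=e_t=0$ for $t>T+1$. Then for all $t$,

$$W_{t+1}+\tfrac23G_t\le(1+\eta_t)W_t+\tfrac16e_t .$$

*Part 1: the width stays bounded.* Let $\mathcal F_t$ be the history before the probes of iteration $t$ are drawn. Given $\mathcal F_t$, the sampled vertices are independent with mean $s_t\in D_t$. By Lemma 1, each is within $3W_t$ of $s_t$ in the norm $\|\cdot\|_{\Sigma_t}$. Therefore $\mathbb E[e_t^2\mid\mathcal F_t]\le9W_t^2/N_t$, and

$$\mathbb E[e_t\mid\mathcal F_t]\le3\eta_tW_t,\qquad \mathbb E\big[W_{t+1}+\tfrac23G_t\mid\mathcal F_t\big]\le\big(1+\tfrac32\eta_t\big)W_t. \tag{A.4}$$

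We have $\sum_{t\ge1}\eta_t=\sum_{t\ge1}(t+2)^{-3/2}\le\sqrt2$, so $\prod_t(1+\frac32\eta_t)<9$. The process $W_t/\prod_{i<t}(1+\frac32\eta_i)$ is a nonnegative supermartingale. Consequently,

$$\mathbb EW_t\le9W_1,\qquad \Pr\Big(\sup_tW_t>9W_1/\beta\Big)\le\beta. \tag{A.5}$$

Taking expectations in (A.4) and summing over $t$ also gives

$$\sum_t\mathbb EG_t\le\tfrac32\big(1+\tfrac32\cdot9\sqrt2\big)W_1\le31W_1. \tag{A.6}$$

*Part 2: stability.* Since $\Sigma_t\succeq I$, each norm $\|\cdot\|_{\Sigma_t}$ dominates the Euclidean norm. For $t\le T$, inequality (2) yields

$$\|\pi_{t+1}-\pi_t\|\le e_{t+1}+\|s_{t+1}-s_t\|_{\Sigma_t}+e_t\le\tfrac32\kappa_tG_t+7\eta_tW_t+\tfrac32e_t+e_{t+1}.$$

Sum over $t\le\min\{n,T\}$ and take expectations. By (A.6), the first terms contribute $O(\kappa_nW_1)$. By (A.4), (A.5) and $\sum_t\eta_t\le\sqrt2$, the others contribute $O(W_1)$. Finally,

$$\kappa_n=\min\{\sqrt{6\ln(n+2)},\,2\sqrt m\}\ge2.$$

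*Part 3: speed.* Work on the event $\sup_tW_t\le9W_1/\beta$, and suppose that the first $n\ge1$ cuts are $\varepsilon$-wide. For $t\le n$, Cauchy–Schwarz and Lemma 1 give

$$\varepsilon\|a_t\|\le3W_t\|a_t\|_{\Sigma_t^{-1}}.$$

Since $9\delta_t<1$, it follows that

$$\sigma_t^2\|a_t\|^2\le W_t^2/\varepsilon^2\le81\exp(2L),\qquad \frac{\operatorname{tr}\Sigma_{n+1}}m\le82\,n\exp(2L).$$

On the other hand, $\det\Sigma_{t+1}=(1+\delta_t)\det\Sigma_t$. Put $\ell=\ln(n+2)$, so that $\ln(1+\delta_t)\ge\delta_t/2\ge1/(24\ell)$ for $t\le n$. Both $\ell$ and $L$ exceed 1. The arithmetic–geometric mean inequality for the eigenvalues gives

$$\frac n{24\ell}\le\ln\det\Sigma_{n+1}\le m\ln\frac{\operatorname{tr}\Sigma_{n+1}}m\le m(\ell+7L). \tag{A.7}$$

In particular, $n\le192\,mL\ell^2$. Since $\ell^2=O(\sqrt n)$, we get $n=O((mL)^2)$ and hence $\ell=O(\ln(2mL))$. Moreover, $\ln(2mL)\le2L$ because $L\ge\ln(3m)$. Substituting these two estimates into (A.7) gives $n=O(mL\ln(2mL))$. □

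**Proof of Theorem 2.** The dual optimal polytopes of a stall form a run, and $W_1\le m\theta/2$. At a degenerate iteration, $D_t$ contains $\pi_t$, which violates the selected column. It also contains a point of $D_{t+1}$, which satisfies that column.

Under the first assumption, the range of $\langle a_t,\cdot\rangle$ on $D_t$ therefore has length at least $\varepsilon$.

Under the second assumption, the range has positive length, and its endpoints are attained at vertices of the dual feasible polytope. By Cramer's rule, the endpoints are rationals with denominators at most $\Delta$. The length is thus at least $\Delta^{-2}=\varepsilon$.

In both cases every cut is $(\varepsilon/\sqrt m)$-wide, because $\|a_t\|\le\sqrt m$. Apply Theorem 1 and note that $\ln(3m+m^{3/2}\theta/(2\beta\varepsilon))\le2L$. □

**Proof of Theorem 3.** Consider an iteration after which the algorithm continues. The updated values satisfy $z_R>\underline z+\varepsilon$, so an optimal dual $\pi'$ of the updated RMP lies in $D_{t+1}\subseteq D_t$.

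If a column was added, then $\langle a_t,\pi_t-\pi'\rangle>\varepsilon$. Otherwise,

$$\langle a_t,\pi_t-\pi'\rangle=z_R-\underline z>\varepsilon.$$

In either case the iteration makes an $(\varepsilon/\sqrt m)$-wide cut in the sense of Definition 2. Theorem 1 gives the iteration and movement bounds, as in the preceding proof.

Let $z^*$ be the optimum of the full LP. Take a basic optimal solution and truncate each $x_p$ at 1. This gives an optimal solution $(x^*,u^*)$ with $\sum_px_p^*\le m$.

At all times, $\underline z=\langle\mathbf 1,\pi\rangle$ for some $\pi\in[0,\theta]^m$ whose reduced costs are all at least $-\varepsilon$. Initially this point is $\pi=0$. Hence

$$z^*\ge\sum_p\big(\langle a_p,\pi\rangle-\varepsilon\big)x_p^*+\langle\pi,u^*\rangle\ge\underline z-m\varepsilon .$$

At termination, $z^*\le z_R\le\underline z+\varepsilon\le z^*+(m+1)\varepsilon$. For integer data, $z_R$ and $z^*$ have denominators at most $\Delta$. They coincide if they differ by less than $\Delta^{-2}$. □

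### 8.3 Proofs for Section 5

**Proof of Proposition 2.** Partition the rows into pairs $\{j,j'\}$. The initial RMP has one column of cost $\theta$ for each pair. The remaining columns are all singletons with integer costs in $[0,\theta]$. Then $D^*$ is the product of the segments $0\le\pi_j\le\theta$, $\pi_{j'}=\theta-\pi_j$. A singleton column imposes an upper or lower bound on $\pi_j$.

The pricing routine visits the pairs cyclically. Suppose that the current interval for $\pi_j$ has length $4^i$ with $i\ge1$. The routine keeps whichever end quarter is farther from the selected value. That value is at distance at least $4^{i-1}$ from the kept quarter. The reduced cost is therefore at most $-4^{i-1}$, and the next dual solution must move by at least $4^{i-1}$. Each pair supports $r$ such degenerate iterations, and the first forces a movement of at least $\theta/4$. □

**Proof of Theorem 4.** We build a counter in the tradition of Klee and Minty [1972], and then embed it in a dual optimal polytope. For an earlier exponential example concerning Kelley's method, see Nesterov [2004, Section 3.3].

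*Part 1: nested simplices.* We use variables $y_1,\dots,y_k$, and put $y_{k+1}=0$ and $U=2^{k(k+1)}$. For $1\le t<2^k$, the *level* $i(t)\in\{1,\dots,k\}$ of step $t$ is the position of the lowest nonzero binary digit of $t$. Between two steps of the same level there is a step of higher level.

Define affine functions $f_i^t$ and integer points $v^t$ by

$$f_i^0(z)=z,\qquad v_{k+1}^t=0,\qquad v_i^t=f_i^t(v_{i+1}^t),$$

$$f_i^t(z)=\begin{cases}f_i^{t-1}(z)+1+2(z-v_{i+1}^{t-1}),&i=i(t),\\ f_i^{t-1}(z),&i\ne i(t).\end{cases} \tag{A.8}$$

Each level is updated at most $2^{k-1}$ times, so all slopes lie in $[1,2^k+1]$. Step $t$ raises $v_i$ by at least 1 for $i\le i(t)$ and leaves the other coordinates unchanged. For $z\ge0$ we have $f_i^t(z)+1\le2^{k+1}(z+1)$, and so $v_1^t\le U-1$.

*Cut $t$* is the inequality $y_{i(t)}\ge f_{i(t)}^t(y_{i(t)+1})$, multiplied by the weight $\omega_t=k+1-i(t)$. Let $Q_0=\{U\ge y_1\ge\dots\ge y_k\ge0\}$, and let $Q_t$ be its intersection with cuts $1,\dots,t$. We claim that

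$$Q_t=\{y:\ y_1\le U,\ \ y_i\ge f_i^t(y_{i+1})\text{ for all }i\le k\}.$$

The listed inequalities are among those defining $Q_t$. Conversely, they imply

$$y_1-v_1^t\ge y_2-v_2^t\ge\dots\ge y_k-v_k^t\ge0. \tag{A.9}$$

Every increment made so far in (A.8) is therefore positive at $y$, so the older inequalities hold too. This proves the claim. Hence $Q_t\subseteq[0,U]^k$ is a simplex. One vertex is $v^t$, and the other $k$ lie in the hyperplane $y_1=U$.

*Part 2: exact pricing follows the counter.* Take $t'\ge t$ and put $j=i(t')$. Before weighting, the violation of cut $t'$ at $v^{t-1}$ is

$$\sum_{t\le r\le t',\ i(r)=j}\big[1+2(v_{j+1}^{t-1}-v_{j+1}^{r-1})\big].$$

A term equals 1 if none of the steps $t,\dots,r-1$ has level above $j$, and is at most $-1$ otherwise. Only the first term can be positive. Thus the sum is

- equal to 1 if $t'=t$;
- at most 0 if $t'>t$ and $j\le i(t)$;
- at most 1 if $j>i(t)$.

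Cuts with $t'<t$ are satisfied at $v^{t-1}$. After weighting, cut $t$ has violation $\omega_t\ge1$, and every other cut has violation at most $\omega_t-1$.

The coefficient vector of each weighted cut has $\ell_1$-norm at most $k2^{k+1}<2^{2k+1}$. So whenever

$$\|y-v^{t-1}\|_\infty\le2^{-2k-3}, \tag{A.10}$$

cut $t$ is the unique most violated cut at $y$, and its violation is at least $3/4$.

*Part 3: embedding in set covering.* Suppose that we are given coordinates $x_i$, integers $E_i\ge0$ and a positive integer $\theta_0$. Put $\theta=2\theta_0$. For each $i$, each $0\le l\le E_i$ and each sign, create two rows of type $(i,l,\pm)$. Let $\Pi(x)$ be the dual vector with entry $\theta_0\pm2^lx_i$ in these rows.

The initial RMP contains two families of columns:

- every pair of rows of types $(i,l,+)$ and $(i,l,-)$, at cost $2\theta_0$;
- for $l<E_i$ and each sign, the two rows of type $(i,l,\pm)$ together with one row of type $(i,l+1,\mp)$, at cost $3\theta_0$.

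The pair columns give $\langle\mathbf 1,\pi\rangle\le m\theta_0$, with equality exactly when all of them are tight. In that case the rows of type $(i,l,\pm)$ have values $\theta_0\pm d_{il}$ for some numbers $d_{il}$. The triple columns then force $d_{i,l+1}=2d_{il}$. Thus the vectors that satisfy these columns and have value $m\theta_0$ are exactly those of the form $\Pi(x)$.

Consider an integer inequality $\langle\alpha,x\rangle\le\gamma$ with $\alpha\ne0$ and $|\alpha_i|<2^{E_i+1}$. Represent it by a column with one row of type $(i,l,\operatorname{sign}\alpha_i)$ for each power $2^l$ in the binary expansion of $|\alpha_i|$. Its cost is $\gamma$ plus $\theta_0$ times its number of rows. Its reduced cost at $\Pi(x)$ is $\gamma-\langle\alpha,x\rangle$.

In Parts 4 and 5, all right-hand sides, coordinates and numbers $2^{E_i}$ are at most $2^{O(k^2)}$ in absolute value, independently of the rule. We can therefore fix $\theta_0=2^{O(k^2)}$ in advance so that all costs are positive and all points used map into $(0,\theta)^m$.

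We put the inequalities of the initial polytope into the initial RMP, and take the cuts as the remaining columns. If the inequalities present define a nonempty polytope $Q$, then the RMP has value $m\theta_0$ and $D^*=\Pi(Q)$. It now suffices to show that, after cuts $1,\dots,t-1$, the selected point satisfies (A.10).

*Part 4: rule 1.* Use $k$ coordinates, each with $E_i=2k$. Let $F=\Psi\circ\Pi$ and $\rho=4k^3U$. By convexity, $F$ attains its maximum over the ball $\mathcal B=\{x:\|x\|\le\rho\}$ at some $x^*$ with $\|x^*\|=\rho$. After permuting and reflecting coordinates, assume that $x_1^*\ge\dots\ge x_k^*\ge0$. Choose an integer vector $p$ with $p-x^*\in(0,1]^k$, and embed Part 1 through $x=p+y$.

Fix $t$ and $y\in Q_t\setminus\{v^t\}$. Put $\bar x=p+v^t$ and $\nu=(y-v^t)/\|y-v^t\|$.

Since $\langle x^*,\bar x-x^*\rangle>0$, the line from $\bar x$ through $x^*$ enters $\mathcal B$ just beyond $x^*$. There $F$ is at most $F(x^*)$, so convexity gives $F(\bar x)\ge F(x^*)$.

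By (A.9), $\nu\ge0$ and $\nu_1\ge k^{-1/2}$. Also $x_1^*\ge\rho k^{-1/2}$. Hence $\langle x^*,\nu\rangle\ge\rho/k$, and

$$\Big\|\bar x-\frac\rho k\nu\Big\|\le\rho\sqrt{1-k^{-2}}+\|\bar x-x^*\|\le\rho-\frac\rho{2k^2}+2kU=\rho .$$

It follows that $F(\bar x-\frac\rho k\nu)\le F(x^*)\le F(\bar x)$. Convexity along the direction $\nu$ now gives $F(p+y)\ge F(\bar x)$, with strict inequality if $\Psi$ is strictly convex. So $p+v^t$ is a minimizer, and it is the only one under strict convexity. The number of rows is $4k(2k+1)$.

*Part 5: rules 2 and 3.* Add coordinates $w_1,\dots,w_d$, where $d=\lceil\log_2(kU)\rceil+2k+3$. Add the initial inequalities $|w_j|\le U-y_1$.

After $t$ cuts, the polytope is an iterated pyramid over a cube. It has $2^d$ vertices $(v^t,w)$, with $w_j=\pm(U-v_1^t)$. It has $k$ further vertices, with $y_1=U$ and $w=0$. The $y$-part of its vertex centroid is therefore within $kU2^{-d}\le2^{-2k-3}$ of $v^t$ in the maximum norm. The map $\Pi$ is affine and injective, so it preserves vertex centroids. This proves (A.10) for rule 2.

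For the embedding, take exponent $2k$ for each $y_i$, exponent $E'$ for $w_1$, and exponent 0 for the other $w_j$. For a standard Gaussian $g\in\mathbb R^m$,

$$\langle g,\Pi(y,w)\rangle=\text{constant}+\sum_i\gamma_iy_i+\sum_j\gamma_j'w_j ,$$

where the coefficients are independent centered Gaussians. Each $\gamma_i$ has standard deviation at most $2^{2k+2}$, and $\gamma_1'$ has standard deviation at least $2^{E'}$.

Since $U-v_1^t\ge1$, one of the $k$ further vertices can be optimal only if $|\gamma_1'|\le U\sum_i|\gamma_i|$. Conditioning on the $\gamma_i$ shows that this has probability at most $kU2^{2k+2-E'}$. The $y$-part of the Steiner point is thus within $kU^22^{2k+2-E'}$ of $v^t$ in the maximum norm. A choice $E'=O(k^2)$ makes this at most $2^{-2k-3}$, which proves (A.10) for rule 3. The number of rows is again $\Theta(k^2)$.

For all three rules, induction on $t$ shows that exact pricing adds cuts $1,\dots,2^k-1$ in order. Every $Q_t$ is nonempty, so the RMP value remains $m\theta_0$ and all these iterations are degenerate. □
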